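\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Wr}{\mathcal{W}_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Graphon Design for Human-Machine Coordination: A Counterexample and a
Corrected Theorem on Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Humans and machines playing a stag hunt under logit learning coordinate
better on some networks than on others. Wang, Phi, and Vasconcelos state
that, at fixed edge density, every graphon that locally maximizes adoption
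of the risky action is a stochastic block model (SBM) with one block per
agent type. We show that this theorem is false, so it has no proof, simpler
or otherwise. In their setting (difficulty below $1/2$, two rationality
levels below $4$), it fails for every choice of parameters at all but at
most six densities. At small densities no such SBM is even locally optimal.
We then prove two replacements. First, throughout this setting, SBMs with
$N$ blocks per type come within $O(1/N)$ of the optimum. Second, under an
explicit saturation condition and at densities close to one, every local
maximizer is global, has a steady state and an adjoint that are constant on
each type, and differs from a single two-block SBM only by a
degree-preserving change inside one block.
\end{abstract}

\section{Introduction}

Groups that mix people with automated agents often have to settle on a
common action, and their success depends on who interacts with whom
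\cite{shirado}. The \emph{stag hunt} \cite{skyrms} models the choice
between a safe action and a risky one that pays only if others join. Logit
learning \cite{blume} models the mistakes made along the way, and
\emph{graphons} \cite{parise} describe the network when the population is
large.

Wang, Phi, and Vasconcelos \cite{wpv} combine these ingredients into a
design problem: spend a fixed edge budget so that as many agents as possible
adopt the risky action. Their main result, \cite[Theorem~1]{wpv}, asserts
that a local maximizer treats all humans alike and all machines alike, and
is a two-block stochastic block model (SBM). The design would then reduce to
three numbers.

Earlier work points in two directions. For a different objective, the
stationary probability of perfect coordination on a finite homogeneous
network, Wang, Akyol, and Vasconcelos \cite{wav} find regular graphs optimal
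in certain asymptotic regimes. In contrast, Ahlswede and Katona \cite{ak}
showed that quasi-cliques or quasi-stars maximize the sum of squared degrees
for a given number of edges. Belhaj, Bervoets, and Dero\"ian \cite{bbd}
showed that efficient networks under linear complementarities are nested
split graphs. These two results suggested our counterexample: where the
logit response is nearly linear, it pays to concentrate links on a few
agents. Once the response saturates, it can pay to spread them. Lynn and Lee
\cite{lynn} observed a similar reversal when allocating external fields in
an Ising network.

Our aim was a simpler proof of \cite[Theorem~1]{wpv}. That aim cannot be
met, because the statement is false. For the parameters used in \cite{wpv}
and density $0.1$, a clique on part of the machines achieves adoption above
$0.528$, while no SBM of the asserted form exceeds $0.525$. This also
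refutes the global optimality conjectured at the end of \cite{wpv}. Here, we
give a general disproof, and we prove the strongest corrected statements we
can. One allows more blocks and is approximate. The other is exact, but
needs a saturation condition and a density near one. The model, the
contraction argument, and the first-order condition are due to \cite{wpv};
we reprove what we use.

The paper proceeds as follows. Sections~\ref{sec:setup} and~\ref{sec:logit}
describe the model and the disputed statement. Section~\ref{sec:opt}
computes the first two variations of the objective.
Section~\ref{sec:structure} proves approximation by SBMs, existence of a
maximizer, and the disproof. Section~\ref{sec:dense} proves the corrected
theorem for dense networks. Section~\ref{sec:numerical} contains the
explicit counterexample, and Section~\ref{sec:conclusions} lists what
remains open.

\section{Problem Setup}
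\label{sec:setup}

Fix $\ell\in(0,1)$. Humans occupy $I_H=[0,\ell)$ and machines occupy
$I_M=[\ell,1]$, with masses $m_H=\ell$ and $m_M=1-\ell$. A \emph{graphon} is
a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $\Wr$ is the set of
graphons with $\iint W=\rho$, where $\rho\in(0,1)$. We write
$(Wv)(x)=\int W(x,y)v(y)\,dy$ and $\ip{u}{v}=\int uv$. The operator $W$ has
norm at most one on both $L^2$ and $L^\infty$. The \emph{degree} is $D=W1$.
Pointwise statements hold almost everywhere.

A function $v$ is \emph{type-constant} if it takes a single value $v_i$ on
each $I_i$. An \emph{SBM} is a graphon that is constant on the products of
the cells of a finite partition of $[0,1]$. If that partition is
$\{I_H,I_M\}$, we call it a \emph{type SBM}, with weights
$w_{HH},w_{HM},w_{MM}$. The block $ij$ is \emph{fractional} if $0<w_{ij}<1$.

Let $\mathcal R$ consist of the three numbers $m_H^2$, $2m_Hm_M$, $m_M^2$
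and their three pairwise sums. If $\rho\notin\mathcal R$, every type SBM in
$\Wr$ has a fractional block.

\section{Logit Learning Dynamics}
\label{sec:logit}

Let $\beta$ be a type-constant rationality profile and $\theta$ the
difficulty of the stag hunt. As in the design problem of \cite{wpv}, we
assume throughout that
\begin{equation}
\label{eq:standing}
0<\theta<\tfrac12,\qquad 0<\beta_H<\beta_M<4 .
\end{equation}
Put $\sigma_\beta(t)=1/(1+e^{-\beta t})$. The probability $a(x)$ that agent
$x$ plays the risky action evolves by
$\dot a=\sigma_\beta(W(a-\theta))-a$.

\subsection{Steady State and Adjoint}

Set $c=1/2-\theta$, $\kappa=\beta_M/4<1$, and
$f_i=\sigma_{\beta_i}-\theta$. Then $f_i(0)=c$ and
\begin{equation}
\label{eq:f}
\begin{aligned}
f_i'&=\beta_i\sigma_{\beta_i}(1-\sigma_{\beta_i})\in(0,\kappa],\\
f_i''&=-\beta_i(2\sigma_{\beta_i}-1)f_i' .
\end{aligned}
\end{equation}
For a function $z$, the expression $f(z)$ means $f_i(z(x))$ on $I_i$. The
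steady state $a=b+\theta$ and the adjoint $\mu$ are defined by
\begin{align}
b&=f(z), & z&=Wb, \label{eq:state}\\
\mu&=f'(z)\,p, & p&=1+W\mu. \label{eq:adjoint}
\end{align}

By \eqref{eq:f}, the maps $T(v)=f(Wv)$ and $T(v)=f'(z)(1+Wv)$ are
order-preserving $\kappa$-contractions in $L^\infty$ and in $L^2$. Each
therefore has a unique fixed point $v^\star$, and in either norm
\begin{equation}
\label{eq:residual}
\|v-v^\star\|\le \frac{\|v-T(v)\|}{1-\kappa}.
\end{equation}
Moreover, $v\le T(v)$ implies $v\le v^\star$, and $v\ge T(v)$ implies
$v\ge v^\star$. In particular,
\[
c\le b<1-\theta,\qquad 1\le p\le \frac1{1-\kappa},\qquad \mu>0 .
\]
For a type SBM both maps preserve type-constant functions, so $b$ and $\mu$
are type-constant.

\subsection{Optimization Problem}

The objective is $J(W)=\int a$, to be maximized over $\Wr$. A \emph{local
maximizer} is understood in the $L^\infty$ norm. This is the most inclusive
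of the usual choices, since it covers global maximizers and local maximizers
in any $L^p$ norm or in the cut norm.

Theorem~1 of \cite{wpv} asserts that every local maximizer $W$ has the
following properties:
\begin{enumerate}[(A)]
\item its steady state $a$ and adjoint $\mu$ are type-constant;
\item $W$ is a type SBM.
\end{enumerate}
It also lists the three block values of the function
\begin{equation}
\label{eq:G}
G(x,y)=\mu(x)b(y)+\mu(y)b(x),
\end{equation}
which follow from (A) by substitution.

\section{First- and Second-Order Optimality Conditions}
\label{sec:opt}

\begin{lemma}
\label{lem:var}
Let $\Delta$ be a bounded symmetric kernel, and let $\zeta$ and $u$ be the
unique solution of $\zeta=\Delta b+Wu$, $u=f'(z)\zeta$. Then
$t\mapsto J(W+t\Delta)$ is smooth near $0$, and its derivatives at $0$ are
\begin{align}
J'&=\int u=\frac12\iint G\Delta, \label{eq:first}\\
J''&=\int p\,f''(z)\,\zeta^2+2\ip{\Delta\mu}{u}. \label{eq:second}
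\end{align}
\end{lemma}

\begin{proof}
Since $I-f'(z)W$ is invertible on $L^\infty$, the implicit function theorem
gives smoothness. Suppose that $v=f'(z)(h+Wv)+e$. Multiply by $p=1+W\mu$,
integrate, and cancel $\ip{W\mu}{v}$ from both sides. This gives
\[
\int v=\ip{\mu}{h}+\ip{p}{e}.
\]
Differentiating \eqref{eq:state} shows that the first derivative of $b$ is
$u$, which has the above form with $h=\Delta b$ and $e=0$. The second
derivative has that form with $h=2\Delta u$ and $e=f''(z)\zeta^2$.
\end{proof}

\vspace{5pt}

The next lemma is the threshold condition of \cite[Lemma~1]{wpv}, which is
correct. The argument below is the usual bathtub principle.

\vspace{5pt}

\begin{lemma}
\label{lem:threshold}
If $W$ is a local maximizer, there is $\lambda\in\mathbb R$ such that $W=1$
on $\{G>\lambda\}$ and $W=0$ on $\{G<\lambda\}$.
\end{lemma}

\begin{proof}
Choose $\lambda$ with $|\{G>\lambda\}|\le\rho\le|\{G\ge\lambda\}|$, and
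choose $V\in\Wr$ equal to $1$ on $\{G>\lambda\}$ and to $0$ on
$\{G<\lambda\}$. The function $(G-\lambda)(V-W)$ is nonnegative. Its
integral is nonpositive by \eqref{eq:first} with $\Delta=V-W$. Hence it
vanishes.
\end{proof}

\section{Structure of Optimal Graphons for Bimodal Rationality}
\label{sec:structure}

\subsection{Block Models with More Blocks}

Averaging a graphon over a partition is a standard operation
\cite{lovasz}. It changes little when the steady state is nearly constant on
each cell.

\vspace{5pt}

\begin{lemma}
\label{lem:average}
Let $W\in\Wr$. Take a finite partition refining $\{I_H,I_M\}$ such that $a$
varies by at most $\varepsilon\ge0$ on each cell. Let $\widehat W\in\Wr$ be
the SBM obtained by averaging $W$ over products of cells. Then
\[
|J(\widehat W)-J(W)|\le \frac{2\varepsilon}{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the operator that averages over cells, so $\widehat W=EWE$ and
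\[
\widehat Wb=Ez+EW(Eb-b).
\]
We have $|Eb-b|\le\varepsilon$. On each cell $f$ is increasing, so $f(Ez)$
lies between the infimum and the supremum of $b$. Thus
$|f(Ez)-b|\le\varepsilon$, and
$|f(\widehat Wb)-b|\le(1+\kappa)\varepsilon$. Now apply
\eqref{eq:residual} to $\widehat W$.
\end{proof}

\vspace{5pt}

\begin{theorem}
\label{thm:approx}
Assume \eqref{eq:standing}. For every $\rho\in(0,1)$, $J$ attains its
maximum on $\Wr$. For every $N\ge1$, some SBM in $\Wr$ with at most $N$
cells in each type is within $1/(N(1-\kappa))$ of that maximum.
\end{theorem}

\begin{proof}
Given $W$, group the agents of each type according to which of $N$ equal
subintervals of $[1/2,1]$ contains $a(x)$. Lemma~\ref{lem:average} with
$\varepsilon=1/(2N)$ gives an SBM within $1/(N(1-\kappa))$ of $J(W)$. It
remains to prove existence.

By this approximation, there is a maximizing sequence of SBMs $W_n$ whose
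partitions refine the types. The density and the objective depend only on
the masses, types, and weights of the cells. We may therefore take the cells
to be intervals, ordered so that $z_n$ is nondecreasing on each type.

By Helly's selection theorem, along a subsequence $z_n\to z$ and
$b_n\to b=f(z)$ in $L^2$. Since $\Wr$ is closed, bounded, and convex in
$L^2$, along a further subsequence $W_n$ converges weakly to some $W\in\Wr$.
Passing to the limit in
\[
\ip{v}{z_n}=\iint W_n(x,y)v(x)b_n(y)\,dx\,dy,\quad v\in L^2,
\]
gives $z=Wb$. Hence $J(W)=\lim J(W_n)$.
\end{proof}

\subsection{Failure of the Two-Block Structure}

Define the increasing function
\[
q(a)=\frac{(2a-1)(a-\theta)}{2a(1-a)},\qquad \tfrac12\le a<1 .
\]
Note that $q(a)\le q(3/4)=1-4\theta/3<1$ for $a\le3/4$.

\vspace{5pt}

\begin{theorem}
\label{thm:false}
Assume \eqref{eq:standing}, and let $\rho\in(0,1)$.
\begin{enumerate}[(i)]
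\item If $\rho\notin\mathcal R$, some global maximizer violates (B).
\item If a type SBM with a fractional block $ij$ is a local maximizer, then
$q(a_i)\,q(a_j)\ge1$.
\item If $\rho\notin\mathcal R$ and
\begin{equation}
\label{eq:small}
\beta_M\min\Big\{1,\frac{\rho}{\min\{m_H,m_M\}}\Big\}\le1,
\end{equation}
then no type SBM is a local maximizer, and every global maximizer violates
both (A) and (B).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_i$ equal $1$ on one half of $I_i$, $-1$ on the other half, and $0$
elsewhere. It is orthogonal to all type-constant functions.

(i) Take a global maximizer $W$, which exists by Theorem~\ref{thm:approx}.
If it is a type SBM, it has a fractional block $ij$. The kernel
\[
\Delta(x,y)=s_i(x)s_j(y)+s_j(x)s_i(y)
\]
annihilates type-constant functions. For small $t>0$, the graphon
$W+t\Delta$ therefore lies in $\Wr$ and has the same steady state as $W$. It
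is a global maximizer, and it is not a type SBM.

(ii) Now take
\[
\Delta(x,y)=s_i(x)\mathbf 1_{I_j}(y)+\mathbf 1_{I_j}(x)s_i(y),
\]
where $i=j$ is allowed. Then $W+t\Delta\in\Wr$ for small $t$ of either sign.
We have $Ws_i=0$, and $\Delta v=m_jv_js_i$ for type-constant $v$. So in
Lemma~\ref{lem:var}, $\zeta=m_jb_js_i$ and $J'=0$. By \eqref{eq:second} and
\eqref{eq:f},
\[
J''=m_im_j^2b_j\beta_i\big[2a_i(1-a_i)\mu_j-(2a_i-1)\mu_ib_j\big].
\]
Local maximality requires $J''\le0$, that is,
\[
\mu_j/b_j\le q(a_i)\,\mu_i/b_i .
\]
Multiply this by the same inequality with $i$ and $j$ exchanged.

(iii) The degree of a type SBM satisfies $D_i\le1$ and $m_iD_i\le\rho$.
Since $z\le D$, condition \eqref{eq:small} gives $\beta z\le1$, and so
$a\le1/(1+e^{-1})<3/4$. The SBM has a fractional block, so by (ii) it is not
a local maximizer. Finally, suppose a global maximizer had a type-constant
steady state. Lemma~\ref{lem:average} with $\varepsilon=0$ would produce a
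type SBM that is also a global maximizer, which we have just excluded.
\end{proof}

\vspace{5pt}

\begin{remark}
The proof in \cite{wpv} averages $W$ over type-preserving relabelings $\pi$
and concludes from Jensen's inequality that $J$ does not decrease. It treats
the fixed-point iterates of the relabeled graphon as equal to the original
iterates, whereas they are the original iterates composed with $\pi$. The
kernel and the profile thus move together. Since $Wb$ is bilinear, concavity
in $W$ alone does not suffice. The clique in Section~\ref{sec:numerical}
shows that averaging can strictly decrease $J$.
\end{remark}

\vspace{5pt}

\begin{remark}
\label{rem:exceptional}
The restriction $\rho\notin\mathcal R$ cannot be dropped. Fix $\ell$,
$\theta$, and $\beta_H/\beta_M$, and let $\beta_M\to0$. Uniformly in $W$, we
have $b=c+O(\beta_M)$ and $\mu=\beta/4+O(\beta_M^2)$, so
\[
G(x,y)=\tfrac c4\big(\beta(x)+\beta(y)\big)+O(\beta_M^2).
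\]
For small $\beta_M$, the values of $G$ on $MM$ exceed those on $HM$, which
exceed those on $HH$. At $\rho=m_M^2$ and at $\rho=1-m_H^2$,
Lemma~\ref{lem:threshold} then leaves a single candidate, a type SBM with
weights in $\{0,1\}$. In these cases (A) and (B) do hold.
\end{remark}

\section{Edge Density Allocation in Dense Networks}
\label{sec:dense}

By Theorem~\ref{thm:false}(ii), a type SBM with a fractional block can be
optimal only if some adoption probability exceeds $3/4$. We now give a
regime of high adoption in which (A) is true.

Bars denote quantities for the complete graphon $W\equiv1$, for which
$\bar z$ and $\bar p$ are constants. Put
\[
\gamma_i=f_i'(\bar z),\qquad \nu=\max_{i}\,\gamma_i/\bar b_i ,
\]
so that $\bar\mu_i=\bar p\gamma_i\le\bar p\nu\bar b_i$.

\vspace{5pt}

\begin{assumption}[Saturation]
\label{ass:sat}
We have $\gamma_H\bar b_H\ne\gamma_M\bar b_M$, and
\begin{equation}
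\label{eq:sat}
\frac{\beta_i}{4}(1-\nu\bar z)>\gamma_i+\nu\big(\bar a_i-\tfrac12\big),
\quad i\in\{H,M\}.
\end{equation}
\end{assumption}

\vspace{5pt}

Let $S$ be the type with the smaller value of $\gamma_i\bar b_i$.
Proposition~\ref{prop:range} below verifies the assumption, with $S=M$,
whenever $\theta\le0.1$ and $\beta_H\ge3$.

\vspace{5pt}

\begin{theorem}
\label{thm:dense}
Under \eqref{eq:standing} and Assumption~\ref{ass:sat}, there is $\rho_0<1$
such that the following holds for $\rho\in(\rho_0,1)$. A graphon $W\in\Wr$
is a local maximizer if and only if
\begin{equation}
\label{eq:family}
W=1\text{ outside }I_S^2\quad\text{and}\quad D\text{ is constant on }I_S .
\end{equation}
All these graphons are global maximizers and satisfy (A), with the same $a$
and $\mu$. Exactly one of them is a type SBM, and it has
$w_{SS}=1-(1-\rho)/m_S^2$.
\end{theorem}

\begin{proof}
We first restate \eqref{eq:sat}. It forces $1-\nu\bar z>0$, and it says that
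$F_i(0)>F_i(\bar z)$, where
\[
F_i(t)=f_i'(t)\big(1-\nu(\bar z-t)\big)+\nu f_i(t).
\]
By \eqref{eq:f},
\[
F_i'(t)/f_i'(t)=2\nu-\beta_i\big(2\sigma_{\beta_i}(t)-1\big)
(1-\nu\bar z+\nu t),
\]
which is strictly decreasing for $t\ge0$. So $F_i$ first rises and then
falls, and $F_i(0)>F_i(\bar z)$ implies
\begin{gather}
F_i(t)>F_i(\bar z)\quad\text{for }0\le t<\bar z, \label{eq:F1}\\
F_i'(\bar z)=f_i''(\bar z)+2\nu\gamma_i<0. \label{eq:F2}
\end{gather}
Also, $\bar G_{ii}=2\bar p\gamma_i\bar b_i$, and
$\bar G_{HM}\ge(\bar G_{HH}\bar G_{MM})^{1/2}$ by the AM--GM inequality.
Hence $\bar G_{SS}$ is strictly the smallest of the three block values.

Let $W_n$ be local maximizers with densities $\rho_n\to1$ and thresholds
$\lambda_n$. We show that \eqref{eq:family} holds for all large $n$. For
each $n$, we discard a null set of agents so that \eqref{eq:state} and
\eqref{eq:adjoint} hold at every remaining $x$, and
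Lemma~\ref{lem:threshold} holds almost everywhere on every remaining row.

\emph{Step 1: Convergence in $L^2$.} Put $V_n=1-W_n$, which tends to $0$ in
$L^2$. Applying \eqref{eq:residual} to $\bar b$ gives $b_n\to\bar b$ in
$L^2$, and hence $z_n\to\bar z$ in $L^2$. Applying it to $\bar\mu$ then
gives $\mu_n\to\bar\mu$ in $L^2$. Consequently, uniformly in $x$,
\begin{equation}
\label{eq:rows}
z_n=\bar z-V_n\bar b+o(1),\quad p_n=\bar p-V_n\bar\mu+o(1).
\end{equation}
Moreover $G_n\to\bar G$ in $L^2$. We have $G_n\ge\lambda_n$ outside the set
$\{W_n=0\}$, whose measure is at most $1-\rho_n$. Therefore
\begin{equation}
\label{eq:lambda}
\limsup\lambda_n\le\bar G_{SS}.
\end{equation}

\emph{Step 2: Every row is almost full.} We claim that
$\|V_n1\|_\infty\to0$. Otherwise, along a subsequence, there are agents
$x_n$ of one type $i$ with $(V_n1)(x_n)\ge\eta>0$. We may assume that
$(V_n\bar b)(x_n)\to\bar z-t$, where $0\le t<\bar z$. By \eqref{eq:rows} and
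$\bar\mu\le\bar p\nu\bar b$,
\[
z_n(x_n)\to t,\quad
\liminf p_n(x_n)\ge\bar p\big(1-\nu(\bar z-t)\big).
\]
The set of $y$ with $W_n(x_n,y)<1$ has measure at least $\eta$, and
$G_n(x_n,y)\le\lambda_n$ there. By Step~1, after passing to a further
subsequence, we can pick $y_n$ of one type $j$ with
$G_n(x_n,y_n)\le\lambda_n$, $b_n(y_n)\to\bar b_j$, and
$\mu_n(y_n)\to\bar\mu_j$. Using \eqref{eq:F1}, $\nu\bar b_j\ge\gamma_j$, and
$f_i(t)\le\bar b_i$, we obtain
\begin{align*}
\liminf\lambda_n
&\ge\bar p\big[\bar b_jF_i(t)-(\nu\bar b_j-\gamma_j)f_i(t)\big]\\
&>\bar p\big[\bar b_jF_i(\bar z)-(\nu\bar b_j-\gamma_j)\bar b_i\big]
=\bar G_{ij}.
\end{align*}
This contradicts \eqref{eq:lambda} and proves the claim.

By \eqref{eq:rows}, $z_n$, $p_n$, and $G_n$ now converge uniformly. So for
large $n$ we have $G_n>\lambda_n$, and thus $W_n=1$, outside $I_S^2$. In
particular, $z_n$ and $p_n$ are constant on the type other than $S$.

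\emph{Step 3: Agents of type $S$ are alike.} We drop the index $n$. For
$x,x'\in I_S$, write $\delta v=v(x)-v(x')$. Lemma~\ref{lem:threshold} gives
\[
\big(W(x,y)-W(x',y)\big)\big(G(x,y)-G(x',y)\big)\ge0 .
\]
Integrating in $y$ yields the revealed-preference inequality
\begin{equation}
\label{eq:monotone}
\delta\mu\,\delta z+\delta b\,\delta p\ge0 .
\end{equation}

Let $\omega_z$ and $\omega_p$ be the oscillations of $z$ and $p$ on $I_S$.
Let $r$ be the value of $\mu/b$ at one point of $I_S$. Then
$r=\bar p\gamma_S/\bar b_S+o(1)$, and $\mu-rb=O(\omega_z+\omega_p)$ on
$I_S$. The rows of $x$ and $x'$ differ only on $I_S$, and by Step~2 their
$L^1$ distance is $o(1)$. Hence, uniformly in $x$ and $x'$,
\begin{align*}
\delta p-r\,\delta z
&=\int_{I_S}\!\big(W(x,y)-W(x',y)\big)(\mu-rb)(y)\,dy\\
&=o(1)\,(\omega_z+\omega_p).
\end{align*}
It follows that $\omega_p=O(\omega_z)$.

Suppose that $\omega_z>0$ for infinitely many $n$, and choose $x,x'$ with
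$\delta z\ge\omega_z/2$. The last display and the mean value theorem give
\begin{gather*}
\delta p=(r+o(1))\,\delta z,\qquad
\delta b=(\gamma_S+o(1))\,\delta z,\\
\delta\mu=\big(\bar pf_S''(\bar z)+\gamma_Sr+o(1)\big)\,\delta z .
\end{gather*}
Substitute these into \eqref{eq:monotone} and divide by $(\delta z)^2$.
Since $r\le\bar p\nu+o(1)$, the limit gives
$f_S''(\bar z)+2\nu\gamma_S\ge0$, contrary to \eqref{eq:F2}. Thus
$\omega_z=\omega_p=0$ for large $n$, which is (A). With $b$ type-constant,
the equation $z=Wb$ shows that $D$ is constant on $I_S$.

\emph{Step 4: The converse.} The sequence was arbitrary, so there is
$\rho_0<1$ above which every local maximizer satisfies \eqref{eq:family}.
Every $W\in\Wr$ satisfying \eqref{eq:family} acts on type-constant functions
exactly as the type SBM in the statement does. All these graphons therefore
share $a$, $\mu$, and $J$. By Theorem~\ref{thm:approx} one of them is a
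global maximizer, so all of them are.
\end{proof}

\section{Numerical Examples}
\label{sec:numerical}

The bounds in this section are proved by comparison and require no
simulation. The first two subsections use the parameters of \cite{wpv}:
$\ell=0.5$, $\theta=0.3$, $\beta_H=2$, and $\beta_M=3.99$.

\subsection{A Clique Beats Every Type SBM}

Let $\rho=0.1$. A type SBM has $D\le0.2$, and \eqref{eq:f} gives
\[
b-0.2=a-\tfrac12\le z\le D\,\|b\|_\infty .
\]
Hence $\|b\|_\infty\le0.25$, and integrating yields
\[
J\le0.5+0.25\rho=0.525 .
\]

Now take $C\subset I_M$ of measure $\sqrt{0.1}$, and let
$W=\mathbf 1_{C\times C}\in\Wr$. Let $v=0.29$ on $C$ and $v=0.2$ elsewhere.
Since
\[
3.99\cdot0.29\cdot\sqrt{0.1}>0.365>\ln(59/41),
\]
we have $v\le f(Wv)$, and so $v\le b$. Therefore
\[
J(W)\ge0.5+0.09\sqrt{0.1}>0.528 .
\]

\subsection{The Water-Filling Allocation}

The allocation reported as locally optimal in \cite{wpv} fills the blocks in
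the order $MM$, $HM$, $HH$. We check that it is not a local maximizer in
$\Wr$ for any $\rho\notin\{1/4,3/4\}$. This covers all nine rows of
\cite[Table~I]{wpv}.

The type-constant function with $v_H=0.44$ and $v_M=0.59$ satisfies
$v\ge f(Wv)$ for every graphon. So $a_H\le0.74$ and $a_M\le0.89$, and an
agent linked only to machines has $z\le0.295$.
\begin{itemize}
\item If $\rho<1/4$, the block $MM$ is fractional and $a_M<0.77$, so
$q(a_M)<0.72$.
\item If $1/4<\rho<3/4$, the block $HM$ is fractional and $a_H<0.65$, so
$q(a_H)q(a_M)<0.24\cdot2.4<1$.
\item If $\rho>3/4$, the block $HH$ is fractional and $a_H<3/4$, so
$q(a_H)<1$.
\end{itemize}
In each case the necessary condition of Theorem~\ref{thm:false}(ii) fails.

\subsection{A Saturated Population}

\begin{proposition}
\label{prop:range}
If $0<\theta\le0.1$ and $3\le\beta_H<\beta_M<4$, then
Assumption~\ref{ass:sat} holds for every $\ell\in(0,1)$, with $S=M$.
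\end{proposition}

\begin{proof}
Since $\sigma_3(0.8)>0.9$, comparison with the constant $0.9-\theta$ gives
$\bar a_i\ge0.9$. So $\bar b_i$ and $\bar z$ lie in $[0.8,1)$. Then
\[
\gamma_i\le\beta_ie^{-0.8\beta_i}\le3e^{-2.4}<0.28,\qquad \nu<0.35 .
\]
The left side of \eqref{eq:sat} exceeds $0.75\cdot0.65>0.48$, and the right
side is below $0.28+0.175<0.46$.

Next, $\gamma_i\bar b_i=\varphi(\bar a_i)/\bar z$, where
$\varphi(a)=a(1-a)(a-\theta)L(a)$ and $L(a)=\ln\frac{a}{1-a}$. On $[0.9,1)$,
\begin{align*}
a(1-a)\frac{\varphi'(a)}{\varphi(a)}
&=1-2a+\frac{a(1-a)}{a-\theta}+\frac1{L(a)}\\
&<-0.8+0.12+0.46<0 .
\end{align*}
Since $\bar a_M>\bar a_H$, we get $\gamma_M\bar b_M<\gamma_H\bar b_H$.
\end{proof}

\vspace{5pt}

For these parameters and $\rho$ close to one, Theorem~\ref{thm:dense} says
that all the missing links should be machine-machine links.

\section{Conclusions}
\label{sec:conclusions}

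We examined the claim of \cite{wpv} that, for two rationality levels, every
locally optimal graphon is a type SBM. Under \eqref{eq:standing}, the claim
fails at every density outside a set of at most six values. Outside that set
and under \eqref{eq:small}, restricting the search to type SBMs strictly
lowers the optimal value. Two statements take its place. SBMs with $N$ cells
per type are optimal up to $1/(N(1-\kappa))$. Under
Assumption~\ref{ass:sat} and for $\rho$ near one, a type SBM is globally
optimal, and every local maximizer has a type-constant steady state and
adjoint.

These results leave gaps. The threshold $\rho_0$ is not explicit, and we
have not identified the maximizers outside the regimes of
Theorem~\ref{thm:dense} and Remark~\ref{rem:exceptional}. We also do not
know whether some SBM with finitely many cells always attains the maximum.

\end{document}
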